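# Le Cam's Method Is Tight Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax risk of estimating linear functionals of $d$ attributes over arbitrary convex models under $(\varepsilon,\delta)$-local differential privacy (LDP). The result holds for every sample size, dimension, $\varepsilon$ and $\delta$. The lower bounds apply to fully interactive protocols, and non-interactive ones attain them. For independent attributes, the only resource that must be divided is mutual information: every attribute keeps the whole of $\varepsilon$ and $\delta$. We evaluate the resulting divergence in closed form and find its counterpart for arbitrarily dependent attributes. As an application, we obtain the rate of heavy-tailed mean estimation at all privacy levels.

## I. Introduction

Local differential privacy allows a population to be surveyed by an untrusted collector, since each user randomizes her record before sending it. The basic statistical question is how much accuracy this costs. The answer depends on the number of users $n$, the dimension $d$, and the privacy parameters $\varepsilon$ and $\delta$.

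The question is best understood for $\delta=0$ and $\varepsilon\le1$. In that range, Duchi et al. [2] found the minimax rates of many problems. Rohde and Steinberger [3] proved a general theorem there: for one linear functional on a convex model, Le Cam's two-point bound with the total variation distance is tight. This is the private analogue of the theorem of Donoho and Liu [4].

Asoodeh, Aliakbarpour and Calmon [1] sought a theory covering all $\varepsilon$ and $\delta$. From the contraction of $\mathsf E_\gamma$-divergence they derived lower bounds in which $n$ is replaced by $n[1-e^{-\varepsilon}(1-\delta)]$. Their contraction bounds have since been sharpened [5], [6]. However, no factor depending only on $(\varepsilon,\delta)$ is right for all problems. At large $\varepsilon$, even the difficulty of one binary test is not determined by the total variation and Hellinger distances [10].

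In this work, we find the form of Le Cam's method that is tight for all parameters. Suppose that each user holds $d$ independent attributes with laws in a convex class $\mathcal P$, and that a linear functional $\theta$ of each law is to be estimated. We show that the minimax squared error per attribute is, up to universal constants,
$$\sup_{P,Q\in\mathcal P}\frac{(\theta(P)-\theta(Q))^2}{1+n\rho(P,Q)},\qquad \rho(P,Q)=\delta\,\mathsf{LC}(P,Q)+\sup_{\mathsf W}\mathsf{LC}(P\mathsf W,Q\mathsf W).$$
Here $\mathsf{LC}$ is the Le Cam divergence, and $\mathsf W$ ranges over $\varepsilon$-LDP mechanisms on *one* attribute whose mutual information under $(P+Q)/2$ is at most $\min\{\varepsilon,\varepsilon^2\}/d$. Theorem 2 allows a different model for each attribute, Theorem 3 evaluates $\rho$, and Theorem 4 gives the corresponding formula without independence.

The main tool is a new way of combining mechanisms (Theorem 1). Any number of $\varepsilon$-LDP mechanisms on independent attributes can be merged into one mechanism with the *same* $\varepsilon$. Each loses only a constant factor of its signal, provided that their mutual informations sum to $O(\min\{\varepsilon,\varepsilon^2\})$. Keeping $\varepsilon$ unchanged matters because the rates can depend polynomially on $e^\varepsilon$.

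The closest results for large $\varepsilon$ are general lower bounds that are matched in particular models. Duchi and Rogers [7], building on [12], settled bounded and Gaussian means under full interaction, for $\delta$ zero or small. Barnes et al. [8] bounded the Fisher information by $\varepsilon$, $\varepsilon^2$ or $e^\varepsilon$ according to the tails of the score; see also [9]. Ghazi et al. [11] compute the optimal pure mechanism for a single pair of distributions, and list composite hypotheses, $\delta>0$ and interaction as open.

Several of our ingredients are borrowed. The converse combines the Fisher information approach of [8] with the superadditivity of mutual information, as used in [7], [12]. The duality step follows the non-private arguments of [14], [15]. Restricting a composed mechanism to its typical outputs appears, for randomized response, in [13]. Sending the norm and the direction of a vector separately is an idea from [16].

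**Notation.** We write $\gamma=e^\varepsilon$ and $\mathsf C_\varepsilon=\min\{\varepsilon,\varepsilon^2\}$. For a kernel $\mathsf W$, the output law under input law $P$ is $P\mathsf W$, and the mutual information is $I(P,\mathsf W)$. We write $Pf=\mathbb E_Pf$ and $\mathsf Wg(x)=\mathbb E[g(Z)|X=x]$. Input alphabets are finite, and no constant depends on their size. Message alphabets are arbitrary, with sums read as integrals when necessary. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, which we do not optimize.

## II. Preliminaries

### A. Local Differential Privacy

**Definition 1.** A kernel $\mathsf K$ is $(\varepsilon,\delta)$-LDP if $\mathsf K(A|x)\le\gamma\mathsf K(A|x')+\delta$ for all $x,x'$ and $A$. The set of such kernels is $\mathcal Q_{\varepsilon,\delta}$, and $\mathcal Q_\varepsilon=\mathcal Q_{\varepsilon,0}$.

Let $\mathsf E_\gamma(P\|Q)=\sum_z(P(z)-\gamma Q(z))_+$. By [1, Theorem 1], every $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$ satisfies
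$$\mathsf E_\gamma(P\mathsf K\|Q\mathsf K)\le\delta\qquad\text{for all }P,Q.\tag{1}$$
Two laws whose likelihood ratio lies in $[1/\gamma,\gamma]$ have KL divergence at most $\varepsilon\tanh(\varepsilon/2)\le\mathsf C_\varepsilon$. In particular, $I(P,\mathsf K)\le\mathsf C_\varepsilon$ for $\mathsf K\in\mathcal Q_\varepsilon$.

**Interactivity.** In a *fully interactive* protocol, users append messages to a public transcript, which may begin with public randomness. The speaker is determined by the transcript so far, and a user may speak many times. The protocol is $(\varepsilon,\delta)$-LDP if the kernel from each user's record to the transcript is in $\mathcal Q_{\varepsilon,\delta}$ for all values of the other records. The likelihood of a transcript factorizes over users, so independent records remain independent given the transcript. The *non-interactive* protocol $\mathsf K^{\otimes n}$ has every user apply the same $\mathsf K$ once.

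### B. Scores and Fisher Information

To a pair $(P,Q)$ we associate the midpoint $M=(P+Q)/2$ and the score $s=(P-Q)/(P+Q)$, with $s=0$ off the support of $M$. Norms of $s$ are taken under $M$, and $\mathsf{LC}(P,Q)=\|s\|_2^2$. If $X\sim M$ and $Z$ is the output of $\mathsf W$, then
$$\mathsf{LC}(P\mathsf W,Q\mathsf W)=\mathbb E\big[\mathbb E[s(X)|Z]^2\big].$$
This is the Fisher information in $Z$ about $t$ at $t=0$ in the family $(1+ts)M$.

For a random variable $Y$, let $Y^*(q)=\inf\{\tau\ge0:\Pr(|Y|>\tau)\le q\}$. A *rank* of $Y$ is a uniform variable $V$ on $(0,1)$ with $|Y|=Y^*(V)$. One can be generated from $Y$ by breaking ties at random. We apply this to $s(X)$ with $X\sim M$ and put
$$T(q)=\int_0^q s^*(v)\,\mathrm dv.$$

## III. LDP As a Budget on Mutual Information

We first separate the roles of $\varepsilon$ and $\delta$.

**Lemma 1.** *Let $X\sim\mu$, and let $Z$ be the output of $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$. There is $\mathsf K'\in\mathcal Q_\varepsilon$, with output $Z'$, such that every centered $r=r(X)$ satisfies*
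$$\mathbb E\big[\mathbb E[r|Z]^2\big]\le6\delta\,\mathbb E r^2+120\,\mathbb E\big[\mathbb E[r|Z']^2\big].$$
*If $X$ has independent coordinates, then each channel $X_j\to Z'$ is $\varepsilon$-LDP and $\sum_jI(X_j;Z')\le\mathsf C_\varepsilon$.*

The next theorem shows that the last two conditions are essentially the only restrictions. Let $\mathsf W$ be a kernel with a finite output alphabet, and $R$ a positive distribution on that alphabet. Call $(\mathsf W,R)$ *admissible* if $|\mathsf W(z|x)/R(z)-1|\le\gamma-1$ for all $x,z$. For instance, $(\mathsf W,M\mathsf W)$ is admissible when $\mathsf W\in\mathcal Q_\varepsilon$.

**Theorem 1.** *There is a universal $c_0\in(0,1)$ with the following property. Let $\varepsilon>0$, let $(\mathsf W_j,R_j)$, $j\le d$, be admissible, and put $k_j(x_j)=D_{\mathsf{KL}}(\mathsf W_j(\cdot|x_j)\|R_j)$. Then there is $\mathsf K\in\mathcal Q_\varepsilon$ whose output $(Z_1,\dots,Z_d)$ on input $x=(x_1,\dots,x_d)$ has marginals*
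$$Z_j\sim\kappa_j(x)\mathsf W_j(\cdot|x_j)+(1-\kappa_j(x))R_j,\qquad \kappa_j(x)=\frac{c_0}{1+\sum_{i\ne j}k_i(x_i)/\mathsf C_\varepsilon}.$$

The gain $\kappa_j(x)$ does not involve $x_j$. Under any product law, the other attributes therefore attenuate the $j$-th signal without distorting it. When $R_i$ is the output law of $\mathsf W_i$, the mean of $k_i$ is a mutual information. By Jensen's inequality, the mean gain is at least $c_0/2$ if these informations sum to at most $\mathsf C_\varepsilon$.

## IV. Private Minimax Risk

For each $j\le d$, let $\mathcal P_j$ be a closed convex set of distributions and $\theta_j:\mathcal P_j\to\mathbb R$ an affine functional. The $n$ users hold i.i.d. records from a law $\mu$ with marginals $P_j\in\mathcal P_j$. The loss is $\sum_j(\hat\theta_j-\theta_j(P_j))^2$.

### A. Independent Attributes

Let $\mathcal R_n$ be the minimax risk over product laws $\mu$, where the infimum runs over all estimators and all fully interactive $(\varepsilon,\delta)$-LDP protocols. For $\beta\ge0$, define
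$$J_\beta(P,Q)=\sup\{\mathsf{LC}(P\mathsf W,Q\mathsf W):\mathsf W\in\mathcal Q_\varepsilon,\ I(M,\mathsf W)\le\beta\},\qquad\rho_\beta=\delta\,\mathsf{LC}+J_\beta.$$
By quantizing the output, the supremum may be restricted to finite output alphabets. Announcing a random choice between two mechanisms shows that $J_\beta$ is concave in $\beta$, and clearly $J_0=0$.

**Theorem 2.** *For all $n,d\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1]$,*
$$\mathcal R_n\asymp\mathcal B:=\sup_{P_j,Q_j\in\mathcal P_j}\ \inf_{\substack{\beta_j\ge0\\ \sum_j\beta_j\le\mathsf C_\varepsilon}}\ \sum_{j=1}^d\frac{(\theta_j(P_j)-\theta_j(Q_j))^2}{1+n\rho_{\beta_j}(P_j,Q_j)}.$$
*The upper bound is attained by a non-interactive protocol.*

**Corollary 1.** *If $(\mathcal P_j,\theta_j)=(\mathcal P,\theta)$ for all $j$, and $\beta=\mathsf C_\varepsilon/d$, then*
$$\frac{\mathcal R_n}{d}\asymp\sup_{P,Q\in\mathcal P}\frac{(\theta(P)-\theta(Q))^2}{1+n\rho_\beta(P,Q)}\asymp\sup\Big\{(\theta(P)-\theta(Q))^2:P,Q\in\mathcal P,\ \rho_\beta(P,Q)\le\tfrac1n\Big\}.$$

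Thus interaction gains at most a constant factor in these problems. Linearity is needed for this conclusion, since interaction improves the rate for quadratic functionals [20].

### B. A Closed Form for the Divergence

**Theorem 3.** *Let $0<\beta\le\mathsf C_\varepsilon$.*

*(i) If $\varepsilon\le1$ and $q_0=\beta/\varepsilon^2$, then*
$$J_\beta\asymp\varepsilon^2T(q_0)^2+\beta\int_{q_0}^1(s^*)^2.$$

*(ii) If $\varepsilon\ge1$, let $\ell(q)=1+\log\min\{\gamma,1/q\}$, and let $q_0$ be the largest $q\in(0,1]$ with $q\ell(q)\le\beta$. Then $J_\beta\asymp A_1+A_2+A_3$, where*
$$A_1=\beta\int_\beta^1(s^*)^2,\qquad A_2=\sup_{0<q\le1}\min\Big\{1,\frac{\beta}{q\ell(q)}\Big\}\frac{T(q)^2}{q+1/\gamma},\qquad A_3=\int_{1/\gamma}^{q_0}(s^*)^2.$$
*An integral is zero if its lower limit exceeds its upper limit.*

The three terms correspond to three mechanisms: sending a noisy clipped score, flagging the scores above one threshold, and quantizing the tail of the score.

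**Remark 1.** Let $\varepsilon\ge1$, $d\ge\gamma$ and $\beta=\varepsilon/d$. If $s^*(q)\asymp\sigma\ell(q)^{1/\alpha}$ with $0<\alpha\le2$, then $dJ_\beta\asymp\sigma^2\varepsilon^{2/\alpha}$. If $s^*(q)\asymp\sigma\max\{q,1/\gamma\}^{-1/p}$ with $p>2$, then $dJ_\beta\asymp\sigma^2e^{2\varepsilon/p}$. The constants here depend on $\alpha$ and $p$. The growth rates in [8] are thus part of a continuum, all of which is attained.

### C. Arbitrarily Dependent Attributes

Let $(\mathcal P_j,\theta_j)=(\mathcal P,\theta)$, and let $\mathcal R_n^{\mathsf{dep}}$ be the minimax risk over *all* joint laws with marginals in $\mathcal P$. For $\varepsilon<1$, put $D(P,Q)=\varepsilon^2\|s\|_1^2/d$. For $\varepsilon\ge1$, put
$$D(P,Q)=\frac\gamma d\,T(1/\gamma)^2+\int_{1/\gamma}^1\lambda\,(s^*)^2,\qquad\lambda(q)=\min\Big\{1,\frac{1+\log_+(\gamma q)}d\Big\}.$$

**Theorem 4.** *For all $n,d\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1]$,*
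$$\frac{\mathcal R_n^{\mathsf{dep}}}d\asymp\sup_{P,Q\in\mathcal P}\frac{(\theta(P)-\theta(Q))^2}{1+n\,[\delta\,\mathsf{LC}(P,Q)+D(P,Q)]}.$$
*The upper bound is attained by a non-interactive protocol.*

*Example 1. (Heavy-tailed mean estimation)* Let $k\ge2$, let $\mathcal P$ be the class of laws on $\mathbb R$ with $\mathbb E|X|^k\le1$, and let $\theta$ be the mean. This problem was studied in [2] and, for general $(\varepsilon,\delta)$, in [1].

**Corollary 2.** *Put $b=\min\{1,\mathsf C_\varepsilon/d\}$ and $\psi=\delta+(\gamma-1)^2/\gamma$, and assume $\psi>0$. Then*
$$\frac{\mathcal R_n}d\asymp\min\Big\{1,\ \frac1{n(\delta+b)}+\frac1{n\psi}\min\Big\{\sqrt{n\psi},\frac\psi\delta\Big\}^{2/k}\Big\}.$$

For $\delta=0$, $\varepsilon\le1$ and $n\varepsilon^2\ge d$, the rate is $d/(n\varepsilon^2)+(n\varepsilon^2)^{-(k-1)/k}$. Hence up to $(n\varepsilon^2)^{1/k}$ independent means can each be estimated as accurately as a single one. Without independence, Theorem 4 gives the larger rate $(d/(n\varepsilon^2))^{(k-1)/k}$.

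For fixed $\delta>0$, the risk is eventually of order $1/n$. The lower bound of order $n^{-(k-1)/k}$ in [1, Corollary 1] therefore cannot hold as stated.

## Appendix

Let $\phi(u)=(1+u)\log(1+u)-u$ for $u\ge-1$. This function is convex, and $D_{\mathsf{KL}}((1+u)R\|R)=\mathbb E_R\phi(u)$ for centered $u$. We use three known results.

* **Van Trees' inequality [17].** Let $t_1,\dots,t_d$ be independent with density $2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. If $I_j(t)$ is the Fisher information about $t_j$ in a smooth model, then every estimator has $\mathbb E(\hat t_j-t_j)^2\ge1/(4\pi^2+\mathbb EI_j(t))$.
* **Fan's theorem [18].** Let $\Phi(a,\mathsf D)$ be continuous and concave in $a$ on a compact convex set. Suppose that every convex combination of $\Phi(\cdot,\mathsf D_1)$ and $\Phi(\cdot,\mathsf D_2)$ dominates some $\Phi(\cdot,\mathsf D)$. Then $\inf_{\mathsf D}\max_a\Phi=\max_a\inf_{\mathsf D}\Phi$.
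* **PrivUnit [16]; see also [7, Sec. 2.2].** For $0<\varepsilon'\le d$, there is an unbiased $\varepsilon'$-LDP mechanism on the Euclidean ball of radius $r$ in $\mathbb R^d$ whose output has squared norm $\lesssim r^2d/\mathsf C_{\varepsilon'}$.

### Proof of Lemma 1

Let $\bar K=\mu\mathsf K$ and $L(x,z)=\mathsf K(z|x)/\bar K(z)$. Let $v$ be $L$ clipped to $[1/\gamma,\gamma]$, and set $v=1$ for $x$ off the support of $\mu$. On the support, $L=v+e^+-e^-$ with $e^+=(L-\gamma)_+$ and $e^-=(1/\gamma-L)_+$.

By (1), $\sum_z\bar K(z)e^\pm(x,z)\le\delta$ for each $x$. Also $\mathbb E_\mu e^\pm(X,z)\le1$ for each $z$. By Cauchy–Schwarz,
$$\sum_z\bar K(z)(\mathbb E_\mu[re^\pm])^2\le\sum_z\bar K(z)\,\mathbb E_\mu[r^2e^\pm]\le\delta\,\mathbb Er^2.$$

Put $\bar v(x)=\sum_z\bar K(z)v(x,z)$. Since $v\le L+1$, we have $\bar v\in[1/\gamma,\min\{\gamma,2\}]$ and $\mathbb E_\mu v\le2$. Define
$$\mathsf K'(z|x)=\bar K(z)\frac{3+v(x,z)}8,\qquad\mathsf K'(\perp|x)=\frac{5-\bar v(x)}8.$$
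Both $\frac{3+\gamma}{3+1/\gamma}$ and $\frac{5-1/\gamma}{5-\min\{\gamma,2\}}$ are at most $\gamma$, so $\mathsf K'\in\mathcal Q_\varepsilon$. As $r$ is centered,
$$\mathbb E\big[\mathbb E[r|Z']^2\big]\ge\frac1{40}\sum_z\bar K(z)(\mathbb E_\mu[rv])^2.$$
The first assertion now follows from $\mathbb E[r|Z=z]=\mathbb E_\mu[rL]$ and $(a+b+c)^2\le3(a^2+b^2+c^2)$.

For independent coordinates, the channel $X_j\to Z'$ is a mixture of $\varepsilon$-LDP kernels, and $\sum_jI(X_j;Z')\le I(X;Z')\le\mathsf C_\varepsilon$. ∎

### Proof of Theorem 1

In the three claims below, $Z_1,\dots,Z_d$ are independent and finite-valued.

**Claim 1.** *If the $u_j(Z_j)$ are centered, $|u_j|\le t$ and $\sum_j\mathbb Eu_j^2\le t^2$, then there is a function $G$ with $|G|\le3t$ and $\mathbb E[G|Z_j]=u_j$ for all $j$.*

*Proof.* We use a complex Riesz product, as in [19]. Assume $t>0$. Put $y_j=u_j/(2t)$, $\alpha_j=1-\mathbb Ey_j^2$ and $\alpha=\prod_j\alpha_j\ge3/4$. The variable $1-y_j^2+\mathrm i\alpha_jy_j$ has modulus at most $1$ and mean $\alpha_j$. Hence
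$$G=\frac{2t}\alpha\,\mathrm{Im}\prod_j(1-y_j^2+\mathrm i\alpha_jy_j)$$
has the required properties. ∎

**Claim 2.** *If an event $E$ satisfies $\Pr(E|Z_j)\le1/100$ for all $j$, then there is a function $w\in[0,2]$ that vanishes on $E$ and has $\mathbb E[w|Z_j]=1$ for all $j$.*

*Proof.* Suppose $|F|\le b$, and let $m=\mathbb E[F1_E]$, so that $|m|\le b/100$. The functions $\mathbb E[F1_E|Z_j]-m$ are centered and bounded by $b/50$. By Bessel's inequality, their second moments sum to at most $b^2/100$. Claim 1 with $t=b/10$ therefore gives $F'=m+G$ with $|F'|\le0.31b$ and $\mathbb E[F'|Z_j]=\mathbb E[F1_E|Z_j]$.

Start from $F_0=1$, set $F_{k+1}=F_k'$, and let $w=1_{E^c}\sum_{k\ge0}F_k$. The terms with $k\ge1$ sum to less than $1/2$ in absolute value. Moreover $\mathbb E[w|Z_j]=\sum_k\mathbb E[F_k-F_{k+1}|Z_j]=1$. ∎

**Claim 3.** *Let the $u_j(Z_j)\ge-1$ be centered, with $|u_j|\le\gamma-1$ and $\sum_j\mathbb E\phi(u_j)\le3\mathsf C_\varepsilon$. Then there is $G$ with $\mathbb E[G|Z_j]=u_j$ for all $j$ and*
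$$-C\min\{1,\gamma-1\}\le G\le C(\gamma-1),$$
*where $C\ge1$ is universal.*

*Proof.* If $\varepsilon\le16$, then $|u_j|\lesssim\varepsilon$ and $u_j^2\lesssim\phi(u_j)$, so Claim 1 applies with $t\asymp\varepsilon$.

Let $\varepsilon>16$, let $R_j$ be the law of $Z_j$, and put $a=10^{-3}$. Define $B_j=\{u_j>\gamma^{1/4}\}$ and $m_j=\mathbb E[u_j1_{B_j}]\le1$. On $B_j$ we have $\phi(u_j)\ge(\varepsilon/4-1)u_j\ge3\varepsilon u_j/16$. Thus $\sum_jm_j\le16$ and $\sum_jR_j(B_j)\le16e^{-4}<1/2$. Split $u_j$ into the centered functions
$$g_j=u_j1_{B_j}-m_j,\qquad r_j=u_j1_{B_j^c}+m_j.$$
It suffices to find densities $F_1,F_2\in[0,2\gamma]$ with respect to $\bigotimes_jR_j$ whose marginal densities are $1+ag_j$ and $1+ar_j$, respectively. Then $G=(F_1+F_2-2)/a$ works.

*Large values.* Let $\nu_j=(1+ag_j)R_j$. This law is proportional to $R_j$ on $B_j^c$, and $\sum_j\nu_j(B_j)\le\frac12+16a<1$. Select at most one index, choosing $j$ with probability $\nu_j(B_j)$. Draw the selected coordinate from $\nu_j(\cdot|B_j)$, and every other coordinate $i$ independently from $R_i(\cdot|B_i^c)$. The marginals are the $\nu_j$, and the density is at most $\gamma/\prod_iR_i(B_i^c)\le2\gamma$.

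*Moderate values.* By convexity, $\phi(r_j/2)\le(\phi(u_j)+m_j)/2$. So the laws $\nu_j=(1+ar_j)R_j$ satisfy
$$\sum_jD_{\mathsf{KL}}(\nu_j\|R_j)\le a(3\varepsilon+16)\le4a\varepsilon.$$
Let $\xi_j=\log(1+ar_j)\le\varepsilon/4$. Under $\bigotimes_j\nu_j$, the $\xi_j$ have nonnegative means that sum to at most $4a\varepsilon$. The elementary inequality $L\log^2L\le(2+\log_+L)\phi(L-1)$ gives
$$\sum_j\mathbb E\xi_j^2\le(2+\varepsilon/4)\cdot4a\varepsilon\le0.0015\,\varepsilon^2.$$
By Chebyshev's inequality, $E=\{\sum_j\xi_j>\varepsilon\}$ has probability at most $1/100$ given any one coordinate. Apply Claim 2 under $\bigotimes_j\nu_j$, and take $F_2=w\prod_j(1+ar_j)\le2\gamma$. ∎

To prove the theorem, fix $x$ and put $b_j=k_j(x_j)/\mathsf C_\varepsilon$ and $\Lambda=\sum_jb_j$. Admissibility gives $k_j\le\min\{\varepsilon,(\gamma-1)^2\}\le3\mathsf C_\varepsilon$, so $1+\Lambda-b_j\ge\Lambda/3$. Set
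$$u_j(z)=\frac{\mathsf W_j(z|x_j)/R_j(z)-1}{1+\Lambda-b_j}.$$
By convexity,
$$\sum_j\mathbb E_{R_j}\phi(u_j)\le\mathsf C_\varepsilon\sum_j\frac{b_j}{1+\Lambda-b_j}\le3\mathsf C_\varepsilon.$$
Let $G_x$ be given by Claim 3, let $c_0=1/(3C)$, and define $\mathsf K(\cdot|x)=(1+c_0G_x)\bigotimes_jR_j$. This is a probability law with the stated marginals. Since $\gamma\min\{1,\gamma-1\}\le2(\gamma-1)$, its likelihood ratios are at most
$$\frac{1+(\gamma-1)/3}{1-\min\{1,\gamma-1\}/3}\le\gamma.\qquad∎$$

### Proof of Theorem 2

**Lower bound.** Fix pairs $(P_j,Q_j)$ with midpoints $M_j$, scores $s_j$ and gaps $\Delta_j=\theta_j(P_j)-\theta_j(Q_j)$. For $t\in[-\frac12,\frac12]^d$, let $\mu_j=(1+t_js_j)M_j\in\mathcal P_j$. Then $\theta_j(\mu_j)=\theta_j(M_j)+t_j\Delta_j/2$ and $\mu_j\ge M_j/2$.

The score of user $i$ for $t_j$ is $r_{ij}=s_j(X_{ij})/(1+t_js_j(X_{ij}))$, and the score of the transcript $Z$ is $\sum_i\mathbb E[r_{ij}|Z]$. Users are independent given $Z$, so for $i\ne i'$,
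$$\mathbb E\big[\mathbb E[r_{ij}|Z]\,\mathbb E[r_{i'j}|Z]\big]=\mathbb E[r_{ij}r_{i'j}]=0.$$
Therefore
$$I_j(t)=\sum_{i=1}^n\mathbb E\big[\mathbb E[r_{ij}|Z]^2\big].\tag{2}$$

The kernel from user $i$ to $Z$, with the other users averaged out, is in $\mathcal Q_{\varepsilon,\delta}$. Lemma 1 yields channels $\mathsf W_{ij}\in\mathcal Q_\varepsilon$ whose informations $\beta_{ij}=I(\mu_j,\mathsf W_{ij})$ satisfy $\sum_j\beta_{ij}\le\mathsf C_\varepsilon$. From $M_j\le2\mu_j$ we obtain
$$\mathbb Er_{ij}^2\le2\|s_j\|_2^2,\qquad\mathbb E\big[\mathbb E[r_{ij}|Z']^2\big]\le2\,\mathsf{LC}(P_j\mathsf W_{ij},Q_j\mathsf W_{ij}),$$
$$I(M_j,\mathsf W_{ij})\le\mathbb E_{M_j}D_{\mathsf{KL}}(\mathsf W_{ij}(\cdot|X)\|\mu_j\mathsf W_{ij})\le2\beta_{ij}.$$
As $J_{2\beta}\le2J_\beta$, the $i$-th term of (2) is at most $480\rho_{\beta_{ij}}(P_j,Q_j)$.

Let $\beta_j$ be the average of $\beta_{ij}$ over $i$ and over the van Trees prior. Then $\sum_j\beta_j\le\mathsf C_\varepsilon$, and concavity gives $\mathbb EI_j(t)\le480n\rho_{\beta_j}(P_j,Q_j)$. The risk is thus at least
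$$\sum_j\frac{\Delta_j^2/4}{4\pi^2+480n\rho_{\beta_j}(P_j,Q_j)}.$$
Taking the supremum over the pairs proves $\mathcal R_n\ge\mathcal B/1920$.

**Upper bound.** If $\mathcal B=0$, every $\theta_j$ is constant, so assume $\mathcal B>0$. If $\varepsilon=0$, omit all terms below that involve $\mathsf W_j$.

*Step 1: one design for the whole model.* A *design* consists, for each $j$, of an admissible pair $(\mathsf W_j,R_j)$, a function $g_j$ on its outputs with $R_jg_j=0$, and a function $f_j$ on its inputs. Put $h_j=\mathsf W_jg_j+\delta f_j$ and
$$e_j(P,Q)=\theta_j(P)-\theta_j(Q)-(P-Q)h_j,\qquad v_j(S)=S\mathsf W_j(g_j^2)+R_j(g_j^2)+\delta S(f_j^2).$$
An adversary chooses $P_j,Q_j,S_j\in\mathcal P_j$ and $a_j\in[0,4\sqrt{\mathcal B}]$. With $k_j$ as in Theorem 1, the payoff is
$$\Phi=\frac1{\mathcal B}\sum_j\Big[2a_je_j(P_j,Q_j)-a_j^2+\frac{v_j(S_j)}n\Big]+\frac1{\mathsf C_\varepsilon}\sum_jS_jk_j.$$
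It is continuous and concave in $(a_j,a_jP_j,a_jQ_j,S_j)_j$, which ranges over a compact convex set.

To mix two designs, mix $(\mathsf W_j,R_j)$ on the disjoint union of the output alphabets, keep each $g_j$ on its own part, and average the $f_j$. All terms of $\Phi$ are affine under this operation, except $S(f_j^2)$, which is convex. So Fan's theorem applies.

Fix the adversary's choice. Consider the pairs $\big(\frac{P_j+S_j}2,\frac{Q_j+S_j}2\big)$, with midpoints $M_j\ge S_j/2$, scores $s_j$ and gaps $\Delta_j$. By the definition of $\mathcal B$, there are $\mathsf W_j\in\mathcal Q_\varepsilon$ with $\sum_jI(M_j,\mathsf W_j)\le\mathsf C_\varepsilon$ and
$$\sum_j\frac{\Delta_j^2}{1+n\varrho_j}\le2\mathcal B,\qquad\varrho_j=\delta\|s_j\|_2^2+\mathbb E\big[\mathbb E[s_j|Z_j]^2\big].$$
Choose
$$R_j=M_j\mathsf W_j,\qquad g_j=\tau_j\mathbb E[s_j|Z_j],\qquad f_j=\tau_js_j,\qquad\tau_j=\frac{n\Delta_j}{2(1+n\varrho_j)}.$$
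Then $e_j=2\Delta_j/(1+n\varrho_j)$, $v_j(S_j)\le3\tau_j^2\varrho_j$, and $S_jk_j\le2I(M_j,\mathsf W_j)$. Since $2ae-a^2\le e^2$, each bracket in $\Phi$ is at most $5\Delta_j^2/(1+n\varrho_j)$. Hence $\Phi\le12$.

By Fan's theorem, one design has $\Phi\le13$ against every adversary. For that design, let $\bar e_j,\bar v_j,\bar k_j\ge0$ be the maxima of $e_j(P,Q)$, $v_j(S)$ and $Sk_j$ over $\mathcal P_j$. We have $\bar e_j\le4\sqrt{\mathcal B}$, since otherwise $a_j=4\sqrt{\mathcal B}$ would give $\Phi>16$. Taking $a_j=\bar e_j$ and choosing the $S_j$ separately for each bound, we get
$$\sum_j\big(\bar e_j^2+\bar v_j/n\big)\le13\mathcal B,\qquad\sum_j\bar k_j\le13\mathsf C_\varepsilon.\tag{3}$$
In particular, there are constants $\theta_j^0$ with $|\theta_j^0+Ph_j-\theta_j(P)|\le\bar e_j$ on $\mathcal P_j$.

*Step 2: the mechanism.* The gains in Theorem 1 depend on the unknown law, so we add a pilot signal that measures them. Let $\eta_j=\min\{1,\bar k_j^{1/2}\}$, and note that $\eta_j\le\gamma-1$. Modify $\mathsf W_j$ so that with probability $1/2$ it outputs, instead of its usual symbol, an independent sign $\sigma_j$ of mean $\eta_j$. Modify $R_j$ in the same way with a uniform sign. The new pair is admissible, and its mean divergence is at most $\bar k_j$ under every law in $\mathcal P_j$.

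Let $\mathsf K$ be the mechanism of Theorem 1 for the modified pairs. With probability $\delta/2$, a user releases $(f_j(x_j))_j$. Otherwise she applies $\mathsf K$. This is $(\varepsilon,\delta)$-LDP.

*Step 3: the estimator.* Let $\hat g_j$, $\hat\pi_j$ and $\hat f_j$ be the averages over users of $g_j(Z_j)$, $\sigma_j/\eta_j$ and $2f_j(X_j)$, each counted as zero when it is not released. Let the true law be $\bigotimes_jP_j$, and put $m_j=P_j\mathsf W_jg_j$ for the unmodified $\mathsf W_j$. Since $\kappa_j(X)$ is independent of $X_j$,
$$\mathbb E\hat g_j=\pi_jm_j,\qquad\mathbb E\hat\pi_j=\pi_j,\qquad\mathbb E\hat f_j=\delta P_jf_j,\qquad\pi_j=\tfrac12(1-\tfrac\delta2)\,\mathbb E\kappa_j(X).$$
The three variances are at most $\bar v_j/n$, $1/(n\eta_j^2)$ and $2\bar v_j/n$. By (3) and Jensen's inequality, $\pi_j\ge c_1:=c_0/56$. Define
$$\hat\theta_j=\theta_j^0+\hat f_j+\frac{\hat g_j}{\max\{\hat\pi_j,c_1\}}.$$
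If $\eta_j=0$, then $m_j=0$ and we drop the last term. Otherwise, that term differs from $m_j$ by at most $(|\hat g_j-\pi_jm_j|+|m_j||\hat\pi_j-\pi_j|)/c_1$. By Cauchy–Schwarz,
$$m_j^2=(P_j\mathsf W_jg_j-R_jg_j)^2\le2\bar v_j\sum_z\Big(\sqrt{P_j\mathsf W_j(z)}-\sqrt{R_j(z)}\Big)^2\le2\bar v_j\min\{2,\bar k_j\}\le4\bar v_j\eta_j^2.$$
Thus $\mathbb E(\hat\theta_j-\theta_j(P_j))^2\lesssim\bar e_j^2+\bar v_j/n$, and (3) completes the proof. ∎

### Proof of Corollary 1

For the upper bound on $\mathcal B$, take $\beta_j=\beta$. For the lower bound, use the same pair for all $j$. In any allocation, at least half of the indices have $\beta_j\le2\beta$, and hence $\rho_{\beta_j}\le2\rho_\beta$.

For the second equivalence, note that moving $P$ and $Q$ toward their midpoint by a factor $a$ multiplies both $\rho_\beta$ and the squared gap by $a^2$. If $n\rho_\beta>1$, take $a^2=1/(n\rho_\beta)$. ∎

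### Proof of Theorem 3

Let $X\sim M$, and let $V$ be a rank of $s(X)$. A mechanism may use $V$, since the user can generate it from $X$. By concavity, it suffices to meet the information constraint up to a constant factor.

**Lower bounds.** Let $h=h(X,V)$ satisfy $|h|\le\min\{1,\varepsilon\}$. Releasing a sign of mean $h/3$ is $\varepsilon$-LDP. It has mutual information at most $\mathbb Eh^2$ and Le Cam divergence $\gtrsim(\mathbb E[sh])^2$.

Put $a=\beta/\min\{1,\varepsilon^2\}$. Suppose $a<1$ and $s^*(a)>0$, as otherwise $\int_a^1(s^*)^2=0$. Let $h_0$ be $s$ clipped at $\pm s^*(a)$, and take $h=h_0\sqrt{\beta/\mathbb Eh_0^2}$. Since $\mathbb Eh_0^2\ge as^*(a)^2$, this $h$ is allowed. Also
$$(\mathbb E[sh])^2\ge\beta\,\mathbb Eh_0^2\ge\beta\int_a^1(s^*)^2.$$
This gives $A_1$ and the second term in (i). The choice $h=\varepsilon\,\mathrm{sign}(s)1_{\{V\le q_0\}}$ gives the first term in (i).

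Now let $\varepsilon\ge1$. Take disjoint intervals $E_i\subset(0,1]$ of lengths $p_i$, and put $r_i=p_i+2/\gamma$. Suppose $\sum_ir_i\le9/2$, and let $w\le1/20$. Output $(i,\pm)$ with probability
$$w\big(r_i+1_{\{V\in E_i,\ \pm s>0\}}\big),$$
and output $\perp$ otherwise. The symbol $\perp$ has probability at least $1/2$, and $1+1/r_i\le\gamma$, so the mechanism is $\varepsilon$-LDP. Its mutual information is at most its mean divergence from the law in which all indicators vanish. This gives
$$I\lesssim w\sum_ip_i\ell(p_i),\qquad\mathsf{LC}\gtrsim w\sum_i\frac{(\int_{E_i}s^*)^2}{p_i+1/\gamma}.$$
The single interval $(0,q]$ with $w=\frac1{20}\min\{1,\beta/(q\ell(q))\}$ gives $A_2$.

For $A_3$, let $E_i=(2^{-i-1}q_0,2^{-i}q_0]$, and use those $i\ge1$ with $2^{1-i}q_0>1/\gamma$. Take $w=1/20$. Then $p_i>1/(4\gamma)$, so $\sum_ir_i\le9/2$, and $\sum_ip_i\ell(p_i)\lesssim q_0\ell(q_0)\le\beta$. The intervals $E_{i-1}$ cover $(1/\gamma,q_0]$. By monotonicity, $\int_{E_{i-1}}(s^*)^2\le2(\int_{E_i}s^*)^2/p_i$, which gives $A_3$.

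**Upper bounds.** Let $\mathsf W\in\mathcal Q_\varepsilon$ have $I(M,\mathsf W)\le\beta$. Put $R=M\mathsf W$, $u_z=\mathsf W(z|X)/R(z)-1$ and $H_z=\mathbb E\phi(u_z)$, so that $\sum_zR(z)H_z\le\beta$. The seminorm
$$N(f)=\Big(\sum_zR(z)(\mathbb E[fu_z])^2\Big)^{1/2}$$
satisfies $N(s)^2=\mathsf{LC}(P\mathsf W,Q\mathsf W)$ and $N(f)\le\|f\|_2$.

If $\varepsilon\le1$, then $|u_z|\le2\varepsilon$ and $u_z^2\lesssim\phi(u_z)$. Hence $N(f)\le2\varepsilon\|f\|_1$ and $N(f)^2\lesssim\beta\|f\|_2^2$. Splitting $s$ at $V=q_0$ proves (i).

Let $\varepsilon\ge1$. Since $0\le1+u_z\le\gamma$ and $\sum_zR(z)(1+u_z)=1$,
$$N(f)^2\le\sum_zR(z)\big(\mathbb E[|f|(1+u_z)]\big)^2\le\gamma\|f\|_1^2.$$
Put $q_1=\min\{q_0,1/\gamma\}$. Split $s=s_1+s_2+s_3$ according to whether $V\le q_1$, $q_1<V\le q_0$ or $V>q_0$. Then
$$N(s_1)^2\le\gamma\|s_1\|_1^2\le2A_2,\qquad N(s_2)^2\le\|s_2\|_2^2=A_3.\tag{4}$$

It remains to treat $s_3$ when $q_0<1$, in which case $q_0\ell(q_0)=\beta<1$. Put $\omega^2=A_2/\beta$. For $q>q_0$, the definition of $A_2$ and the bound $T(q)\ge qs^*(q)$ give
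$$s^*(q)^2\le\omega^2\ell(q)\Big(1+\frac1{\gamma q}\Big).\tag{5}$$
Integrate (5) from $q_0$ to $\beta$, using $\int_0^1\ell\le2$, $\ell\le2\varepsilon$ and $\beta/q_0\le2\varepsilon$. This yields
$$\beta\|s_3\|_2^2\le A_1+A_2\Big(2+\frac{2\varepsilon\log(2\varepsilon)}\gamma\Big)\lesssim A_1+A_2.\tag{6}$$
It now suffices to show that $(\mathbb E[s_3u_z])^2\lesssim(\|s_3\|_2^2+\omega^2)H_z$ for each $z$. We drop the subscript $z$.

On $\{u\le1\}$ we have $u^2\le3\phi(u)$, so Cauchy–Schwarz handles this part. Let $y=u1_{\{u>1\}}$ and $m=\mathbb Ey$, and assume $m>0$. Then $m\le1$ and $m\lesssim\mathbb E[y\log(1+y)]\lesssim H$. By (5),
$$\mathbb E[|s_3|y]\le\omega\,\mathbb E\big[y\sqrt{\ell(V)}\big]+\omega\sqrt{2\varepsilon/\gamma}\;\mathbb E\big[yV^{-1/2}\big].$$

For the first term, the Gibbs variational inequality and $\mathbb EV^{-1/2}=2$ give
$$\mathbb E[y\log(1/V)]\le2\,\mathbb E[y\log y]+2m\log(2/m).$$
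Hence $(\mathbb E[y\sqrt{\ell(V)}])^2\le m\,\mathbb E[y\ell(V)]\lesssim H$.

For the second term, any $y'\in[0,t]$ satisfies $\mathbb E[y'V^{-1/2}]\le2\sqrt{t\,\mathbb Ey'}$. Apply this to $y1_{\{y\le\sqrt\gamma\}}$ with $t=\sqrt\gamma$. Apply it also, with $t=\gamma$, to $y1_{\{y>\sqrt\gamma\}}$, whose mean is $\lesssim H/\varepsilon$. Both contributions are $\lesssim\omega\sqrt H$. ∎

### Proof of Theorem 4

**Lower bound.** Fix $(P,Q)$. We build joint laws under which all attributes of a user carry signals of the same strength.

Let $\pi$ be a measure on pairs $(x,y)$ with marginals $s_+M$ and $s_-M$, and put $a(x,y)=\max\{s(x),|s(y)|\}$. A latent variable $U$ equals $(x,y)$ with probability $2\pi(x,y)/a(x,y)$. Given this value, draw independent signs $\xi_j$ of mean $t_ja$, and let $X_j$ be $x$ if $\xi_j=1$ and $y$ otherwise.

At $t=0$, this places mass at most $M(x)$ on each point $x$. With the remaining probability, draw $U$ from the leftover mass of $M$, set all $X_j=U$, and let $a=0$ with uniform signs $\xi_j$. The $j$-th marginal is then $(1+t_js)M$. Moreover $\Pr(a>\tau)\le2M(|s|>\tau)$, so
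$$a^*(q)\le s^*(q/2).\tag{7}$$

Regard $(U,\xi)$ as the user's record. For $t\in[-\frac12,\frac12]^d$, its score vector is $a\zeta$, where $\zeta_j=\xi_j/(1+t_ja\xi_j)$. Given $U$, the $\zeta_j$ are independent, centered and bounded by $2$. By (7), $\mathbb E\|a\zeta\|^2\le8d\|s\|_2^2$. In view of (2), Lemma 1, and the van Trees and Jensen inequalities, it suffices to prove that
$$\sum_zR(z)\,\big\|\mathbb E[a\zeta L_z]\big\|^2\lesssim dD\tag{8}$$
for every $\varepsilon$-LDP kernel. Here $R$ is its output law and $L_z$ is its likelihood ratio relative to $R$.

Put $\bar L_z=\mathbb E[L_z|U]$. Let $\Gamma_z(U)$ be the divergence of the conditional law of the record given $(U,z)$ from its conditional law given $U$. Hoeffding's lemma and the Gibbs inequality give
$$\big\|\mathbb E[\zeta L_z|U]\big\|\lesssim\bar L_z\sqrt{\min\{d,\Gamma_z\}}.$$
If $\varepsilon<1$, then $\Gamma_z\le\varepsilon^2$ and $\bar L_z\le e$, and (8) follows from $\mathbb Ea\le2\|s\|_1$.

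Let $\varepsilon\ge1$. Then $\min\{d,\Gamma_z\}\le\chi_z:=\min\{d,\log(\gamma/\bar L_z)\}$. Let $V$ be a rank of $a(U)$, and split the expectation in (8) at $V=2/\gamma$.

On $\{V\le2/\gamma\}$, use $\bar L_z\sqrt{\chi_z}\le(\gamma\bar L_z)^{1/2}$. By Minkowski's inequality and $\sum_zR(z)\bar L_z=1$, this part contributes
$$\lesssim\gamma\big(\mathbb E[a;V\le2/\gamma]\big)^2\le4\gamma T(1/\gamma)^2.$$

On $\{V>2/\gamma\}$, the bound $\log(\gamma/\bar L_z)\le2\log(\gamma V)+1/(\gamma V^2\bar L_z)$ gives
$$\frac{\bar L_z\chi_z}{d\lambda(V)}\le3\bar L_z+\frac1{\gamma V^2}.$$
The right side has expectation at most $4$ on this event. By Cauchy–Schwarz,
$$\big(\mathbb E[a\bar L_z\sqrt{\chi_z};V>2/\gamma]\big)^2\le4d\,\mathbb E[a^2\lambda(V)\bar L_z;V>2/\gamma].$$
Averaging over $z$ gives $4d\int_{2/\gamma}^1\lambda(a^*)^2$. This is $\lesssim dD$ by (7) and $\lambda(2q)\le2\lambda(q)$, which proves (8).

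**Upper bound.** We first construct a mechanism for a known joint law.

**Claim 4.** *Let $(P,Q)$ have midpoint $M$ and score $s$, and let $S$ be a joint law whose average marginal $\bar S$ satisfies $\bar S\le2M$. There are a function $h_0$ with $\mathbb E_M[sh_0]=D$ and an $\varepsilon$-LDP mechanism with bounded output $\hat y\in\mathbb R^d$ such that $\mathbb E[\hat y|x]=(h_0(x_j))_j$ for all $x$, and $\mathbb E_S\|\hat y\|^2\lesssim dD$.*

*Proof.* For $\varepsilon=0$, output zero. For $0<\varepsilon<1$, take $h_0=(\varepsilon^2/d)\|s\|_1\mathrm{sign}(s)$ and apply PrivUnit.

Let $\varepsilon\ge1$. Define $\bar s=\gamma T(1/\gamma)$ on $(0,1/\gamma]$ and $\bar s=s^*$ elsewhere. Then $\bar s$ is nonincreasing and $D=\int_0^1\lambda\bar s^2$. From each attribute, the user generates a rank $V_j$ of $s(X_j)$ as she would under $M$. She forms
$$y_j=\mathrm{sign}(s(X_j))\,\lambda(V_j)\bar s(V_j),\qquad Y=\|y\|/\sqrt d.$$
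The function $h_0(x)=\mathbb E[y_j|X_j=x]$ has $\mathbb E_M[sh_0]=D$.

Let $V'$ be a rank of $Y$ under $S$. Let $V$ be $V_j$ for an independent uniform index $j$, so that $V$ has density at most $2$. Then
$$\int_0^1\frac{(Y^*)^2}\lambda=\mathbb E\Big[\frac{\lambda(V)^2\bar s(V)^2}{\lambda(V')}\Big].$$
The event $\{V\le V'\}$ contributes at most $2D$. For $v\le q$ we have $\lambda(q)\le\lambda(v)(1+\log(q/v))$, and hence $\int_0^q1/\lambda\le2q/\lambda(q)$. So for each $p\in\{\frac12,\frac14,\dots\}$, the event $\{V'<V,\ p<V\le2p\}$ contributes at most
$$4p\,\lambda(2p)\bar s(p)^2\lesssim\int_{p/2}^p\lambda\bar s^2.$$
Summing over $p$ gives $\int_0^1(Y^*)^2/\lambda\lesssim D$.

Let $p_i=2^{-i}$ for $1\le i\le m$, where $m$ is the first index with $p_m\le1/\gamma$. Put $r_i=Y^*(p_i)$ for $i<m$, and $r_m=\sup_q\lambda(q)\bar s(q)$. For $q\ge1/\gamma$ we have $d\lambda(q)/\gamma\le q$ and $q\lambda(q)\bar s(q)^2\lesssim D$. Since $\lambda\bar s$ is constant on $(0,1/\gamma]$, it follows that $dr_m^2/\gamma\lesssim D$. Together with the monotonicity of $(Y^*)^2/\lambda$, this gives
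$$\sum_{i\le m}\frac{p_ir_i^2}{\lambda(p_i)}\lesssim D.\tag{9}$$

Let $\mathsf U_i$ be PrivUnit with radius $r_i\sqrt d$ and privacy level $d\lambda(p_i)\in[1,d]$. Let $i(y)$ be the least $i$ with $Y\le r_i$, so that $\Pr_S(i(y)=i)\le2p_i$. Let $R$ be the law $\sum_ip_i\mathsf U_i(\cdot|0)$, completed by an atom of mass $p_m$ at $0$. It has mean zero.

Since $e^{d\lambda(p_i)}\le2e\gamma p_i$, we have $\mathsf U_{i(y)}(\cdot|y)\le2e\gamma R$. Therefore $\frac{11}{12}R+\frac1{12}\mathsf U_{i(y)}(\cdot|y)$ has likelihood ratios at most $1+2e\gamma/11\le\gamma$. Twelve times its output is unbiased for $y$, and has second moment $\lesssim dD$ under $S$ by (9). ∎

Now repeat Step 1 in the proof of Theorem 2. Let $\mathcal B'$ be the supremum in Theorem 4, which we may assume is positive. A design consists of functions $h,f$ and an $\varepsilon$-LDP mechanism with bounded output $\hat y$ of mean $(h(x_j))_j$. The adversary chooses $a\in[0,C'\sqrt{\mathcal B'}]$, a pair $P,Q\in\mathcal P$, and a joint law $S$ with marginals in $\mathcal P$. The payoff is $2ae-a^2+v(S)/n$, where
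$$e=\theta(P)-\theta(Q)-(P-Q)(h+\delta f),\qquad v(S)=\mathbb E_S\|\hat y\|^2/d+\delta\bar S(f^2).$$
Designs can be mixed as before.

Against a fixed adversary, apply Claim 4 to the pair $\big(\frac{P+\bar S}2,\frac{Q+\bar S}2\big)$. Let $\Delta$ be its gap, and put $\varrho=\delta\|s\|_2^2+D$ and $\tau=n\Delta/(2(1+n\varrho))$. Scale the mechanism by $\tau$ and take $f=\tau s$. Then $e=2\Delta/(1+n\varrho)$ and $v(S)\lesssim\tau^2\varrho$, so the payoff is $\lesssim\mathcal B'$, uniformly in $C'$.

For a large enough universal $C'$, Fan's theorem gives one design with $\max e^2+\max v/n\lesssim\mathcal B'$. Each user releases $(2f(x_j))_j$ with probability $\delta/2$, and $\hat y/(1-\delta/2)$ otherwise. The $j$-th coordinate of the average message has mean $P_j(h+\delta f)$. After a constant shift, this estimator has total risk $\lesssim d\mathcal B'$. ∎

### Proof of Corollary 2

Rounding toward zero on a sufficiently long and fine finite grid preserves the moment condition. It changes the mean by an arbitrarily small amount, uniformly over $\mathcal P$. Conversely, the laws on any finite set form a submodel. So Corollary 1 applies.

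Suppose $\rho_\beta(P,Q)\le1/n$. By Theorem 3(i), or by (4) and (6), we can split $s=s'+s''$ according to its rank so that
$$\|s'\|_1^2\lesssim\frac1{n\psi},\qquad\|s'\|_2^2\le\frac1{n\delta},\qquad\|s'\|_\infty\le1,\qquad\|s''\|_2^2\lesssim\frac1{n(\delta+b)}.$$
For $\varepsilon=0$, take $s'=s$. Hölder's inequality and interpolation give
$$\tfrac12|\theta(P)-\theta(Q)|\le\|s''\|_2+\|s'\|_{k/(k-1)}\le\|s''\|_2+\min\big\{\|s'\|_1^{1-1/k},\ \|s'\|_1^{1-2/k}\|s'\|_2^{2/k}\big\}.$$
Together with $|\theta|\le1$, this proves the upper bound.

For the lower bound, let $M$ put mass $q/2$ on each of $\pm q^{-1/k}$ and the rest on $0$. Let $s(x)=\sigma\,\mathrm{sign}(x)$ with $0<\sigma\le1$. The gap is $2\sigma q^{1-1/k}$. The $L^1$ bounds on $N$ in the proof of Theorem 3 give $\rho_\beta\lesssim\delta\sigma^2q+\psi\sigma^2q^2$, and Pinsker's inequality gives $\rho_\beta\lesssim(\delta+b)\sigma^2$. Hence $\rho_\beta\lesssim1/n$ for both of the choices
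$$q=1,\quad\sigma^2=\min\Big\{1,\frac1{n(\delta+b)}\Big\},$$
$$q=\min\Big\{1,\max\Big\{\frac1{\sqrt{n\psi}},\frac\delta\psi\Big\}\Big\},\quad\sigma^2=\min\Big\{1,\frac1{n\psi q^2}\Big\}.$$
Their squared gaps give the two terms of the stated rate, each capped at a constant. ∎
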